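# Building Universal Frozen Neural Networks with Diagonal Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can be adapted to a new task by freezing its weights and tuning only the scales and shifts of its normalization layers. The existing theory of this method assumes random or generic frozen weights, and it needs far more of them than the target network has. We study the method through products in which diagonal matrices alternate with fixed ones, and obtain three results.

First, we remove randomness. Given any $16(n-1)$ invertible $n\times n$ matrices without zero entries, every real matrix is obtained by interlacing them with diagonal matrices. Hence a frozen ReLU network of depth $16d\ell$ with nonzero weights represents every network of width $d$ and depth $\ell$ if and only if it can transmit a signal of rank $d$.

Second, we prove the conjecture of Giannou, Rajput and Papailiopoulos that frozen weights of density $\Theta(\log d/d)$ suffice. With depth, two frozen weights per neuron are enough, and the total number of parameters drops to the optimal order $d^2\ell$.

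Third, we show that a frozen convolutional network with random $3\times3$ kernels and only $6d$ channels represents every convolutional network with $d$ channels, at a depth proportional to the number of pixels.

## 1 Introduction

### 1.1 Context and Motivation

At inference time, a batch normalization layer multiplies each neuron by a scale and adds a shift. These few parameters are remarkably effective. Frankle et al. (2021) trained them alone in random convolutional networks and reached accuracies far above chance. Tuning them is also a common way of adapting a pretrained model.

Giannou et al. (2023) asked which functions can be obtained in this way. They gave an answer for weights drawn independently from a continuous distribution. This excludes pretrained, quantized, shared and structured weights. Moreover, their sparsest construction spends about $d^{5/2}$ frozen weights on a target layer with $d^2$ weights. They conjectured that $d^2$ suffices up to logarithmic factors.

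Our starting point is the analysis of diagonal-circulant networks by Araujo (2021). There, a dense matrix is written as a product of diagonal and circulant matrices, and large biases turn the product into a deep ReLU network. Circulant matrices are diagonal in the Fourier basis, so such a network is a frozen network with Fourier weights in which only scales and shifts are tuned. We show that almost nothing about the Fourier matrix is needed.

### 1.2 Problem Statement and Contributions

We address three questions.

1. *Which frozen networks, random or not, become universal when their normalization layers are tuned?*
2. *How sparse can the frozen weights be?*
3. *Can a frozen convolutional network be nearly as narrow as its target?*

For the first question, we prove a matrix decomposition with a linear number of factors that holds for worst-case frozen matrices (Theorem 4.1). It gives a necessary and sufficient condition for the universality of deep fully connected networks (Theorem 5.2).

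For the second, we reach the optimal parameter count with narrow networks (Theorem 5.4). We also prove the conjecture of Giannou et al. in its original, wide architecture (Theorem 5.5).

For the third, we factor the Fourier symbol of a convolution at all frequencies at once (Theorem 6.1).

**Outline.** Sections 2 and 3 present background and earlier work. Section 4 proves the decomposition, and Section 5 applies it to dense and sparse networks. Section 6 treats convolutions, and Section 7 lists what remains open.

## 2 Background

### 2.1 Frozen Networks and Normalization Layers

Let $\rho$ be the ReLU function and let $d\ge2$. A *target* of width $d$ and depth $\ell$ is a map
$$x\mapsto M_\ell\,\rho(\cdots\rho(M_1x+b_1)\cdots)+b_\ell,\qquad M_k\in\mathbb R^{d\times d},\quad b_k\in\mathbb R^d .$$

**Definition 2.1 (Frozen network).** Fix matrices $W_1,\dots,W_L$ of compatible sizes, with input and output dimension $d$. The frozen network computes $z_L$ from $h_0=x$ by
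$$z_t=\Gamma_tW_th_{t-1}+\beta_t,\qquad h_t=\rho(z_t).$$
Only the diagonal matrices $\Gamma_t$ (scales) and the vectors $\beta_t$ (shifts) are tunable. The network is *$(d,\ell)$-universal* if, for every target of width $d$ and depth $\ell$, some scales and shifts make it equal to the target on the unit ball.

This is the model of Giannou et al. (2023). Frozen biases and fixed normalization statistics are absorbed into $\Gamma_t$ and $\beta_t$.

Every nonempty open set of inputs has a nonempty open subset on which the activation pattern is constant. The Jacobian there is
$$\Gamma_LW_L\,\Delta_{L-1}\Gamma_{L-1}W_{L-1}\cdots\Delta_1\Gamma_1W_1,\tag{1}$$
where the $\Delta_t$ are diagonal with entries in $\{0,1\}$. Conversely, shifts can switch the nonlinearities off.

**Lemma 2.2 (Linearization, after Araujo, 2021).** *Fix scales $\Gamma_1,\dots,\Gamma_m$, a vector $b$ and a bounded set of inputs. There are shifts for which $z_m=\Gamma_mW_m\cdots\Gamma_1W_1h_0+b$ on this set.*

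***Proof of Lemma 2.2.*** Let $B_t=\Gamma_tW_t\cdots\Gamma_1W_1$. Take $c$ so large that all the vectors $B_th_0+c\mathbf 1$ are nonnegative. Put $o_0=0$, $o_m=b$ and $o_t=c\mathbf 1$ otherwise. With $\beta_t=o_t-\Gamma_tW_to_{t-1}$, induction gives $z_t=B_th_0+o_t$. ∎

### 2.2 A Primer on Semialgebraic Sets and Zero Patterns

We use three standard facts (Bochnak et al., 1998, Chapter 2).

- **(A)** The image of a semialgebraic set under a rational map is semialgebraic. Its dimension is no larger, and it is the same if the fibers are finite.
- **(B)** A semialgebraic set has the dimension of its Zariski closure. If it has empty interior, it lies in the zero set of a nonzero polynomial.
- **(C)** A proper algebraic subset of an irreducible algebraic set has smaller dimension.

Unless qualified, "dense" and "closure" refer to the Euclidean topology when applied to sets. *Random weights* are independent and have atomless distributions. A nonzero polynomial in random weights is almost surely nonzero.

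A matrix or vector is *full* if none of its entries is zero. An $n\times n$ zero pattern is *fully indecomposable* if it has no $a\times b$ zero block with $a,b\ge1$ and $a+b=n$. Equivalently, every set of $k$ columns with $0<k<n$ has nonzero entries in at least $k+1$ rows.

The Frobenius–König theorem states that an $n\times n$ pattern contains a perfect matching if and only if it has no $a\times b$ zero block with $a+b=n+1$ (Brualdi and Ryser, 1991).

## 3 Related Work

### 3.1 Related Work on Matrix Decompositions

Huhtanen and Perämäki (2015) approximate every complex $n\times n$ matrix by $2n-1$ alternating circulant and diagonal factors. Araujo (2021) gives a bound in terms of the rank. Both arguments use the algebra of the cyclic shift. Araujo points out that the first result no longer applies to the cosine transform used by Moczulski et al. (2016). In optics, Markowitz et al. (2024) report numerical evidence that other fixed unitary matrices also work.

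### 3.2 Related Work on Normalization Tuning

**Theorem 3.1 (Reformulation from Giannou et al., 2023).** *Consider a frozen network of depth $2\ell$ whose layer widths alternate between $d^2$ and $d$, with i.i.d. continuous bounded weights. It is almost surely $(d,\ell)$-universal. If $\ell=\mathrm{poly}(d)$ and each weight is kept with a suitable probability $p=\Theta(\sqrt{\log d/d})$, it remains universal with probability at least $1-1/d$.*

In the remark following their Theorem 3, the authors conjecture that $p=\Theta(\log d/d)$ suffices. This would leave $\tilde O(d^2\ell)$ nonzero parameters. They also give a narrow construction, which uses skip connections and $O(d^3\ell)$ parameters.

Burkholz (2024) treats convolutional and residual architectures that have at least as many random features as the target has weights, and studies the exchange of width for depth. We know of no guarantee for plain convolutional networks with $O(d)$ channels.

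### 3.3 Discussion

The table gives the cost of one fully connected target layer.

| Result | Frozen weights | Width | Depth | Nonzero parameters |
|---|---|---|---|---|
| Giannou et al., Thm. 1 | random | $d^2$ | $2$ | $O(d^3)$ |
| Giannou et al., Thm. 2 | random, skip connections | $d$ | $O(d)$ | $O(d^3)$ |
| Giannou et al., Thm. 3 | random, $p\asymp\sqrt{\log d/d}$ | $d^2$ | $2$ | $\tilde O(d^{5/2})$ |
| Theorem 5.2 | arbitrary, full, invertible | $d$ | $16d$ | $O(d^3)$ |
| Theorem 5.4 | random, two per neuron | $d$ | $16d$ | $64d^2$ |
| Theorem 5.5 | random, $p\asymp\log d/d$ | $d^2$ | $2$ | $O(d^2\log d)$ |

Several of our tools are classical:

- Dimension growth in products, and covering a group by two dense subsets, come from algebraic groups (Humphreys, 1975, §7). Ye and Lim (2016) use the latter for products of Toeplitz matrices.
- Extracting elementary matrices from a group that contains the diagonal matrices goes back to Borevich (1976).
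- Our rescaled limits are in the spirit of border rank (Bini, 1980).
- The union bounds over zero blocks follow Erdős and Rényi (1964).

## 4 Diagonal and Frozen Matrices for Matrix Decomposition

Throughout this section, $n\ge2$.

**Theorem 4.1 (Decomposition with arbitrary frozen factors).** *Let $W_1,\dots,W_L\in GL_n(\mathbb R)$. Assume that all the $W_t$ are full, or that all the $W_t^{-1}$ are full. If $L\ge16(n-1)$, then every $M\in\mathbb R^{n\times n}$ can be written as*
$$M=D_LW_LD_{L-1}\cdots D_1W_1D_0\tag{2}$$
*with real diagonal matrices $D_t$. For invertible $M$, it suffices that $L\ge8(n-1)$.*

The order of the bound is optimal. Scalars can be moved between the factors, so the right side of (2) has at most $(L+1)(n-1)+1$ degrees of freedom. This forces $L\ge n$.

Let $\mathcal D_n$ be the group of invertible diagonal matrices. For $\mathbf W=(W_1,\dots,W_L)$, let $\mathcal R(\mathbf W)$ be the semialgebraic set of products (2) with all $D_t\in\mathcal D_n$. For the empty sequence it is $\mathcal D_n$. We have
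$$\mathcal R(\mathbf W,\mathbf W')=\mathcal R(\mathbf W')\,\mathcal R(\mathbf W),\qquad \mathcal R(\mathbf W)^{-1}=\mathcal R(W_L^{-1},\dots,W_1^{-1}).\tag{3}$$

The proof rests on three lemmas. The first shows that two layers can rewrite one column of a matrix, while their effect on the other columns does not depend on what is written. The idea is to steer the column onto a coordinate axis and then nearly erase that axis.

**Lemma 4.2 (Rewriting one column).** *Let $U,V\in GL_n(\mathbb R)$, and assume that $c=U^{-1}e_1$ is full. Let $X=(Y,x)\in\mathbb R^{n\times p}$ have a full last column $x$. Put $P=I-e_1e_1^\top$ and*
$$\Theta(X)=VPU\,\mathrm{diag}(c_i/x_i)\,Y .$$
*For every $y\in\mathbb R^n$, the matrix $(\Theta(X),y)$ lies in the closure of $\mathcal R(U,V)\,X\,\mathcal D_p$.*

***Proof of Lemma 4.2.*** Let $u=V^{-1}y$. It suffices to treat a dense set of vectors $y$, so assume $u_1\ne0$. Define
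$$D_0=\mathrm{diag}\big((c+\varepsilon U^{-1}Pu)_i/x_i\big),\qquad D_1=\mathrm{diag}(\varepsilon u_1,1,\dots,1).$$
Both matrices are invertible for small $\varepsilon\neq0$. We have $UD_0x=e_1+\varepsilon Pu$, and hence $D_1UD_0x=\varepsilon u$. Therefore
$$VD_1UD_0\,X\,\mathrm{diag}(1,\dots,1,\varepsilon^{-1})=(VD_1UD_0Y,\;y).$$
The right side tends to $(\Theta(X),y)$ as $\varepsilon\to0$. ∎

To iterate this step, the next column must be full as well. This can fail for a given $X$, but we show that it does not fail for a generic one.

**Lemma 4.3 (Rewriting all columns).** *Let $1\le p\le n$, and let $\mathbf W$ consist of $2(p-1)$ invertible matrices with full inverses. There is a nonzero polynomial $g$ on $\mathbb R^{n\times p}$ such that $\mathcal R(\mathbf W)X\mathcal D_p$ is dense in $\mathbb R^{n\times p}$ whenever $g(X)\ne0$.*

***Proof of Lemma 4.3.*** For $p=1$, take $g(x)=x_1\cdots x_n$. For $p\ge2$, write $\mathbf W=(U,V,\mathbf W')$, and let $g'$ be the polynomial given by induction for $\mathbf W'$ and $p-1$.

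The row vector $f^\top=e_1^\top V^{-1}$ is full, and the range of $VP$ is $f^\perp$. So for every full $x$, the map $Y\mapsto\Theta(Y,x)$ is onto $\{Z\in\mathbb R^{n\times(p-1)}:f^\top Z=0\}$.

Choose $Z'\in\mathbb R^{n\times(p-1)}$ with $g'(Z')\ne0$ and with all maximal minors nonzero. Since $p-1<n$, each row of $Z'$ is a combination of the others. The left kernel of $Z'$ therefore lies in no coordinate hyperplane, so it contains a full vector $h$. With $D=\mathrm{diag}(f_i/h_i)$, we get $f^\top D^{-1}Z'=h^\top Z'=0$. Thus $Z'$ is a value of $D\Theta$, and
$$g(X)=(x_1\cdots x_n)^{1+\deg g'}\;g'\big(D\,\Theta(X)\big)$$
is a nonzero polynomial.

Suppose that $g(X)\neq0$. Then $x$ is full. Since $\mathcal R(\mathbf W')D=\mathcal R(\mathbf W')$, the set $\mathcal R(\mathbf W')\Theta(X)\mathcal D_{p-1}$ is dense. Take any $\Psi\in\mathcal R(\mathbf W')$, $\Lambda\in\mathcal D_{p-1}$ and $v\in\mathbb R^n$. Apply Lemma 4.2 with $y=\Psi^{-1}v$, then multiply by $\Psi$ on the left and by $\mathrm{diag}(\Lambda,1)$ on the right. This shows that $(\Psi\Theta(X)\Lambda,v)$ lies in the closure of $\mathcal R(\mathbf W)X\mathcal D_p$. Such matrices are dense. ∎

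It remains to produce a generic starting point from the frozen matrices themselves.

**Lemma 4.4 (Dimension growth).** *Let $\mathbf W$ be a sequence of invertible matrices with $\dim\mathcal R(\mathbf W)<n^2$. If $W$ is invertible with full inverse, then $\dim\mathcal R(\mathbf W,W)>\dim\mathcal R(\mathbf W)$.*

***Proof of Lemma 4.4.*** Let $\mathcal V$ and $\mathcal V'$ be the Zariski closures of $\mathcal R(\mathbf W)$ and $\mathcal R(\mathbf W,W)$. They are irreducible, being closures of polynomial images of Zariski open subsets of affine spaces. Moreover $W\mathcal V\subseteq\mathcal V'$. If the dimensions agree, then $W\mathcal V=\mathcal V'$ by (B) and (C).

In that case, consider $\mathcal A=\{A\in\mathbb R^{n\times n}:A\mathcal V\subseteq\mathcal V\}$. This set is closed under limits and products. It contains $\mathcal D_n$, and it contains $W^{-1}\mathcal D_nW$ because $\mathcal D_n$ preserves $\mathcal V'$.

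Fix $a\ne b$ and choose $j$ with $W_{jb}\neq0$. The matrix $H=W^{-1}e_je_j^\top W$ has $H_{ab}\ne0$, and $I+\mu H\in\mathcal A$ for all small $\mu$. Let $S$ be diagonal, with entry $s$ at position $a$, entry $1/s$ at position $b$, and ones elsewhere. For $s\ge1$, conjugation by $S$ multiplies entry $(a,b)$ by $s^2$ and every other entry by at most $s$. So for every real $\lambda$,
$$S\Big(I+\frac{\lambda}{s^2H_{ab}}H\Big)S^{-1}\longrightarrow I+\lambda e_ae_b^\top\qquad(s\to\infty).$$
Hence $\mathcal A$ contains all elementary matrices, and therefore all of $GL_n(\mathbb R)$. Since $\mathcal V$ contains an invertible matrix, it has dimension $n^2$, a contradiction. ∎

***Proof of Theorem 4.1.*** Assume first that the inverses are full. We consider sequences of increasing length.

*Length $2(n-1)$.* By Lemma 4.3, the set $\mathcal RX\mathcal D_n$ is dense for some $X$, so it has dimension $n^2$. As $\mathcal R$ is invariant under nonzero scalars, this set is a polynomial image of $\mathcal R\times\{\Lambda\in\mathcal D_n:\Lambda_{11}=1\}$. Thus $\dim\mathcal R\ge n^2-(n-1)$.

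*Length $3(n-1)$.* At most $n-1$ applications of Lemma 4.4 give $\dim\mathcal R=n^2$. So no nonzero polynomial vanishes on $\mathcal R$.

*Length $5(n-1)$.* Let $g$ be the polynomial of Lemma 4.3 for the last $2(n-1)$ matrices. The first $3(n-1)$ matrices produce some $X$ with $g(X)\ne0$, and with it all of $X\mathcal D_n$. Hence $\mathcal R$ is dense. By (B), it contains $\{q\neq0\}$ for some nonzero polynomial $q$.

*Length $8(n-1)$.* Let $q$ be this polynomial for the last $5(n-1)$ matrices, and let $M$ be invertible. The rational function $A\mapsto q(MA^{-1})$ is not identically zero. It is therefore nonzero at some $A$ produced by the first $3(n-1)$ matrices. Then $M=(MA^{-1})A$ lies in $\mathcal R$, so $\mathcal R=GL_n(\mathbb R)$.

By the second identity in (3), the same equality holds for $8(n-1)$ full matrices.

Finally, every matrix has the form $G_2EG_1$ with $G_1,G_2$ invertible and $E$ diagonal. We decompose $G_1$ and $G_2$ and merge $E$ with the adjacent diagonal factors. Any further frozen matrices are invertible and can be absorbed into $M$. ∎

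The theorem extends to frozen matrices with zeros, provided that they connect the coordinates.

**Corollary 4.5 (Connected supports).** *Let the $W_t$ be invertible. Assume that, across any $K$ consecutive layers, every input coordinate is joined to every output coordinate by a path of nonzero entries. Then every matrix has the form (2) once $L\ge16K(n-1)$. In particular:*

1. *For fully indecomposable matrices, $L\ge16(n-1)^2$ suffices.*
2. *If $W_t=W$ for all $t$, then some $L$ yields all matrices if and only if $W$ is invertible and some power of the entrywise absolute value $|W|$ is full.*

***Proof of Corollary 4.5.*** Each entry of $W_KD_{K-1}\cdots D_1W_1$ is a polynomial in the diagonal entries, with a distinct monomial for each path. A generic choice of diagonals therefore makes this product full and invertible. We merge each group of $K$ layers in this way and apply Theorem 4.1.

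For (1), the set of coordinates reached from a given one grows in size at each layer until it is everything, so $K=n-1$ works. In (2), the conditions are sufficient by the main statement. They are necessary for producing a full invertible matrix. ∎

## 5 Analysis of Frozen Neural Networks

### 5.1 From Products of Matrices to Networks

**Lemma 5.1.** *Consider a frozen network of width $d$ and depth $L\ge16d\ell$ with invertible weight matrices. If they are all full, or if their inverses are all full, then the network is $(d,\ell)$-universal.*

***Proof of Lemma 5.1.*** Split the layers into $\ell$ consecutive blocks of length at least $16d$. Let $W_1,\dots,W_m$ be the matrices of block $k$. Apply Theorem 4.1 to $W_2,\dots,W_m$ and the matrix $M_kW_1^{-1}$. This gives scales with $\Gamma_mW_m\cdots\Gamma_1W_1=M_k$.

The input $h$ of the block ranges over a bounded set. So Lemma 2.2 gives shifts for which the last pre-activation of the block is $M_kh+b_k$. The ReLU that follows the block is the one of the target. ∎

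This covers Hadamard matrices and invertible sign matrices, even when one matrix is shared by all layers. For arbitrary widths, we obtain a characterization.

**Theorem 5.2 (Universality of arbitrary fully connected networks).** *Consider a frozen network of depth $L\ge16d\ell$, with arbitrary hidden widths and no zero weight. It is $(d,\ell)$-universal if and only if the $d\times d$ matrix $\Gamma_LW_L\cdots\Gamma_1W_1$ is invertible for some choice of scales.*

***Proof of Theorem 5.2.*** By Lemma 2.2, some target equals the identity on the unit ball. If the network is universal, it therefore has an invertible Jacobian (1), which is a product of the stated form.

Conversely, suppose that such a product is invertible. By the Cauchy–Binet formula, there are index sets $I_0,\dots,I_L$ of size $d$ such that every submatrix $W_t[I_t,I_{t-1}]$ is invertible. These submatrices are full. Give scale and shift zero to all other neurons, and apply Lemma 5.1. ∎

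### 5.2 Tightness of the Bound

**Proposition 5.3.** *Every $(d,\ell)$-universal frozen network has at least $d^2+(\ell-1)d(d-1)$ scales. In particular, if its width is $d$, its depth exceeds $(d-1)\ell$.*

***Proof of Proposition 5.3.*** Choose invertible matrices $B_1,\dots,B_\ell$ such that the rows of $B_1,\dots,B_{\ell-1}$ are pairwise distinct unit vectors. These choices form a semialgebraic set of dimension $d^2+(\ell-1)d(d-1)$.

Consider the target with $M_k=B_kB_{k-1}^{-1}$, where $B_0=I$. Choose its biases so that the pre-activation of layer $k$ is $B_kx+\frac12\mathbf 1$ whenever all earlier neurons are active. Near the origin, its Jacobian is $J_0=B_\ell$.

Let $r^\top$ be row $j$ of $B_k$, with $k<\ell$. At $x=-r/2$, the corresponding pre-activation vanishes, and all other hidden pre-activations are positive. On a nearby open set exactly this neuron is inactive, and the Jacobian is
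$$J_r=B_\ell-B_\ell B_k^{-1}e_jr^\top .$$
The tuple $(J_0,(J_r)_r)$ thus determines $B_\ell$, and it determines each $r$ up to sign. By (A), these tuples form a set of dimension $d^2+(\ell-1)d(d-1)$.

If the frozen network represents the target, each member of the tuple has the form (1), with the same scales. The tuples therefore lie in finitely many polynomial images of the space of scales. Fact (A) gives the bound. ∎

For worst-case weights, width cannot replace depth. Replace each hidden neuron of a width-$d$ network by any number of copies. Every Jacobian is still a product of the original matrices with $L$ diagonal matrices of size $d$. So $L\ge d$ is necessary even for $\ell=1$.

### 5.3 The Expressive Power of Sparse Frozen Networks

A sparse matrix often has a full inverse, which is the second hypothesis of Theorem 4.1.

**Theorem 5.4 (Optimal total size).** *Consider a frozen network of width $d$ and depth $16d\ell$. Assume that each layer has a fully indecomposable zero pattern, with random weights in the remaining positions. Then the network is almost surely $(d,\ell)$-universal. In particular, two frozen weights per neuron suffice, for a total of $64d^2\ell$ frozen and tunable parameters.*

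***Proof of Theorem 5.4.*** By the Frobenius–König theorem, a fully indecomposable pattern contains a perfect matching, and so does each of its $(d-1)\times(d-1)$ subpatterns. The determinant and all cofactors of $W_t$ are therefore nonzero polynomials in the weights. Almost surely every $W_t$ is invertible with full inverse, and Lemma 5.1 applies.

For the last claim, connect neuron $i$ to neurons $i$ and $i+1$ modulo $d$. This pattern is fully indecomposable. Each layer then has $2d$ frozen and $2d$ tunable parameters. ∎

By Proposition 5.3, this total is optimal up to a constant factor. We now turn to the architecture in which the conjecture was stated.

**Theorem 5.5 (The sparsity conjecture).** *In the architecture of Theorem 3.1, keep each random weight independently with probability*
$$p\ge\frac{8\ln(4\ell d^3)}{d}.$$
*Then the network is $(d,\ell)$-universal with probability at least $1-1/d$. Conversely, for $\ell=1$ and $p\le(\ln d)/(2d)$, the probability of universality tends to zero as $d\to\infty$.*

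***Proof of Theorem 5.5.*** Let $\nu=d^2$. By Lemma 2.2, a pair of layers realizes any matrix $\sum_{j\le\nu}\gamma_ja_jb_j^\top$, where $b_j$ and $a_j$ are the incoming and outgoing weights of hidden neuron $j$. It suffices to show that these $\nu$ matrices $a_jb_j^\top$ form a basis of $\mathbb R^{d\times d}$.

Let $S_j$ and $T_j$ be the supports of $a_j$ and $b_j$. The determinant of the family has a distinct monomial for each bijection from neurons to cells of $[d]^2$ that sends each $j$ into $S_j\times T_j$. So it is almost surely nonzero if such a bijection exists.

Put $k=\lceil pd/2\rceil$ and $\eta=d^2e^{-pd/8}\le1/(4\ell d)$. By Chernoff's inequality, all $2\nu$ supports have size at least $k$, except with probability $2\eta$. Condition on such sizes.

A uniform subset of $[d]$ of size $\sigma\ge k$ can be generated as the first $\sigma$ distinct values of an i.i.d. uniform sequence. It then contains the first $k$ terms of the sequence. Pairing the terms for $S_j$ with those for $T_j$ shows that each rectangle $S_j\times T_j$ contains $k$ sampled cells. All these samples are independent and uniform in $[d]^2$.

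Suppose that no bijection exists. By the Frobenius–König theorem, there are $a$ neurons and $b$ cells, with $a+b=\nu+1$, such that none of these neurons samples one of these cells. Let $r=\min(a,b)$. For given sets, this has probability
$$(1-b/\nu)^{ka}\le e^{-kr/2}.$$
For each $r$ there are at most $2\binom\nu r\binom\nu{r-1}\le2\nu^{2r}$ choices of sets. Since $\nu^2e^{-k/2}\le\eta^2$, the total probability is at most $2\sum_{r\ge1}\eta^{2r}\le\eta$. A union bound over the $\ell$ pairs of layers gives failure probability at most $3\ell\eta\le1/d$.

For the converse, each hidden neuron independently has no incoming weight with probability $(1-p)^d\ge(1-o(1))d^{-1/2}$. With probability tending to one, more than $d$ hidden neurons are therefore constant. They can be absorbed into the output shifts. Fewer than $d^2$ scales then remain, and Proposition 5.3 rules out universality. ∎

## 6 Extending the Decomposition to Convolution Layers

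We consider images of $N=m^2$ pixels, with $m\ge3$ and circular padding. A normalization layer now has one scale and one shift per channel. The new difficulty is that the same scales act at every frequency.

**Theorem 6.1 (Narrow frozen convolutional networks).** *Consider a frozen convolutional network with random $3\times3$ kernels, $d$ input and output channels, and $w\ge6d$ hidden channels. Assume that its depth is at least*
$$12\,N\lceil20d^2/w\rceil\,\ell .$$
*Almost surely, it represents on the unit ball every convolutional ReLU network with $d$ channels, depth $\ell$ and kernels of any size.*

Convolutions with unrestricted kernel size form a space of dimension $d^2N$. As in Proposition 5.3, representing all of them requires $d^2N$ scales. For $\ell=1$ and $6d\le w\le d^2$, the depth is thus optimal up to a constant factor.

We work with the symbol of a kernel, as in Sedghi et al. (2019) and Araujo (2021):
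$$K(\omega)=\sum_{u\in(\mathbb Z/m\mathbb Z)^2}K_ue^{\mathbf i\langle u,\omega\rangle},\qquad\omega\in\tfrac{2\pi}m(\mathbb Z/m\mathbb Z)^2 .$$
Let $\Omega$ contain one frequency from each pair $\{\omega,-\omega\}$. Put $\mathbb F_\omega=\mathbb R$ if $\omega=-\omega$, and $\mathbb F_\omega=\mathbb C$ otherwise. The symbol identifies real $n$-channel convolutions with the real algebra
$$\mathbb A=\prod_{\omega\in\Omega}\mathbb F_\omega^{n\times n}.$$

Take two consecutive layers, and keep only the first $n$ channels at their input and output. The scales between them parameterize the linear space
$$\mathcal L=\mathrm{span}_{\mathbb R}\{a_jb_j^\top:j\le w\}\subseteq\mathbb A,$$
where $a_j$ and $b_j$ are vectors of $n$ random $3\times3$ filters. Disjoint pairs of layers give independent spaces. The first lemma shows that such a space can erase chosen directions at one frequency and nothing elsewhere.

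**Lemma 6.2 (Erasing at one frequency).** *Fix $\omega\in\Omega$ and $X\in\mathbb F_\omega^{n\times r}$ of rank $r$, with $2nr+n\le w$. Almost surely:*

1. *The map $A\mapsto A(\omega)X$ sends $\mathcal L$ onto $\mathbb F_\omega^{n\times r}$.*
2. *Some $A\in\mathcal L$ has $\ker A(\omega)=\operatorname{range}X$ and is invertible at all other frequencies of $\Omega$.*

***Proof of Lemma 6.2.*** The values at $\omega$ of scalar $3\times3$ filters fill $\mathbb F_\omega$. So the matrices $a(\omega)b(\omega)^\top X$ range over all matrices of rank at most one. Let $k\le2nr$ be the real dimension of $\mathbb F_\omega^{n\times r}$. For some weights, and hence almost surely, the first $k$ generators of $\mathcal L$ are mapped to a basis. This proves (1).

Let $A_0$ be the sum of the other generators. Subtract from it the unique combination of the first $k$ generators for which the result $A$ satisfies $A(\omega)X=0$. Then $A$ is a rational function of the weights. The remaining conditions in (2) are Zariski open, so it suffices to satisfy them for one choice of weights.

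Keep the first $k$ generators as above. At least $n$ generators remain, so $A_0$ can be made equal to any $3\times3$ kernel. Fix a matrix whose null space is $\operatorname{range}X$. The $3\times3$ kernels with this symbol at $\omega$ form a nonempty affine space.

Let $\omega'\ne\pm\omega$. One of the functions $\cos\theta_1$, $\cos\theta_2$, $\cos(\theta_1+\theta_2)$ takes different values at $\omega$ and $\omega'$. So some scalar $3\times3$ filter $\varphi$ satisfies $\varphi(\omega)=0\neq\varphi(\omega')$. Adding a large multiple of $\varphi I$ stays in the affine space and makes the symbol at $\omega'$ invertible.

A generic member of the affine space is therefore invertible at all other frequencies of $\Omega$. For this choice of $A_0$, we have $A=A_0$ and (2) holds. ∎

Next we erase every direction once and differentiate the resulting zero product. Let $\mathbb B\subseteq\mathbb A$ consist of the elements that are upper triangular at every frequency.

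**Lemma 6.3 (Triangular symbols).** *Let $w\ge3n$, $q=\lfloor(w-n)/(2n)\rfloor$ and $s=|\Omega|\lceil n/q\rceil$. For independent spaces $\mathcal L_1,\dots,\mathcal L_s$, the closure of the set of products $\mathcal L_s\cdots\mathcal L_1$ almost surely contains $P\,\mathbb B\,Q$ for some invertible $P,Q\in\mathbb A$.*

***Proof of Lemma 6.3.*** Assign to each $t\le s$ a frequency $\omega_t$ and an integer $1\le r_t\le q$, so that the integers assigned to each frequency sum to $n$. We choose $A_t\in\mathcal L_t$ in order, writing $B_t=A_t\cdots A_1$ and $B_0=I$.

At step $t$, choose $V_t\in\mathbb F_{\omega_t}^{n\times r_t}$ such that $X_t=B_{t-1}(\omega_t)V_t$ has rank $r_t$. Take $A_t$ from Lemma 6.2 for $\omega_t$ and $X_t$. We make all choices by fixed measurable rules, so $X_t$ is independent of $\mathcal L_t$. Then
$$\ker B_t(\omega_t)=\ker B_{t-1}(\omega_t)\oplus\operatorname{range}V_t,$$
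and the null spaces at other frequencies are unchanged. Hence every step is possible, $B_s=0$, and the columns of the $V_t$ assigned to one frequency form a basis.

Let $C_t=A_s\cdots A_{t+1}$. For any $E_t\in\mathcal L_t$,
$$\varepsilon^{-1}(A_s+\varepsilon E_s)\cdots(A_1+\varepsilon E_1)\longrightarrow Z=\sum_{t}C_tE_tB_{t-1}\qquad(\varepsilon\to0).$$
So $Z$ lies in the closure of the set of products.

In $Z(\omega_t)V_t$, the terms of index larger than $t$ vanish. The terms of smaller index have $C_t(\omega_t)$ as a left factor. Thus
$$Z(\omega_t)V_t=C_t(\omega_t)\big(E_t(\omega_t)X_t+R_t\big),$$
where $R_t$ depends only on $E_1,\dots,E_{t-1}$. By Lemma 6.2(1), we can choose $E_1,E_2,\dots$ in turn so that the columns of each $Z(\omega_t)V_t$ are any prescribed vectors of $U_t=\operatorname{range}C_t(\omega_t)$.

Fix a frequency $\omega$ and consider only the steps assigned to it. The spaces $U_t$ increase with $t$. The corank of a product is at most the sum of the coranks, so
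$$\dim U_t\ge n-\sum_{t'>t}r_{t'}=\sum_{t'\le t}r_{t'} .$$
There is therefore an invertible $P(\omega)$ whose first $\sum_{t'\le t}r_{t'}$ columns lie in $U_t$ for every such $t$. Let $Q(\omega)^{-1}$ be the concatenation of the $V_t$. Every $Z\in P\mathbb BQ$ sends the columns of each $V_t$ into $U_t$, so it is one of the limits above. ∎

***Proof of Theorem 6.1.*** Take $n=2d$. Then $q\ge w/(5n)$, so $s\le N\lceil20d^2/w\rceil$.

Consider $2s+1$ consecutive spaces. Lemma 6.3 gives $P\mathbb BQ$ for the first $s$ and $P'\mathbb BQ'$ for the last $s$. Let $E$ be the sum of the generators of the middle space. It is independent of $P$ and $Q'$, and at each frequency it takes every value as its weights vary.

So, almost surely, all lower left corner minors of $G=Q'EP$ are nonzero at every frequency. By Gaussian elimination, $\mathbb BG\mathbb B=\mathbb BJ\mathbb B$, where $J$ is the anti-identity matrix. This set is dense, because matrices with an LU factorization are dense. Hence the products of $2s+1$ spaces form a dense semialgebraic subset of $\mathbb A$.

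By (B), such a set contains an open dense set. Take two of them, $\mathcal S_1$ and $\mathcal S_2$, and an invertible $F\in\mathbb A$. The map $A\mapsto FA^{-1}$ is a homeomorphism of the invertible elements, so some $A\in\mathcal S_1$ has $FA^{-1}\in\mathcal S_2$. Thus $4s+2$ spaces, or $8s+4\le12s$ layers, produce every invertible element of $\mathbb A$. Additional layers, restricted to $n$ channels, are almost surely invertible and can be absorbed.

A target convolution $M$ is the upper left block of the invertible element
$$\begin{pmatrix}M&I\\I&0\end{pmatrix}.$$
We realize this element, feed only the first $d$ channels, and keep only the first $d$ outputs. At the two ends of the network the other $d$ channels do not exist. We give them fictitious random weights, which do not affect this block.

Finally, circular convolutions map constant images to constant images, so the shifts of Lemma 2.2 are constant on each channel. We conclude block by block, as in Lemma 5.1. ∎

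## 7 Conclusion

### 7.1 Summary of the Contributions

The expressive power of normalization layers does not depend on random frozen weights. For a sufficiently deep network without zero weights, the only obstruction is a loss of rank. The frozen weights can be as sparse as Giannou et al. conjectured, and with depth their number can match that of the target up to a constant. For convolutional networks, a constant factor in the number of channels suffices.

### 7.2 Perspectives and Future Works

Our results concern exact representation with real parameters. The proofs use scales of very different magnitudes, and they say nothing about finite precision or about what gradient descent finds.

Three quantitative questions remain open.

1. The best constant in Theorem 4.1 lies between $1$ and $16$.
2. For fully indecomposable matrices such that neither they nor their inverses are full, our general bound is only quadratic in $n$. We do not know whether a linear bound always holds.
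3. The depth in Theorem 6.1 grows with the number of pixels. This is necessary for unrestricted kernels, but we have not shown it to be necessary for targets with small kernels.
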